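# Privately Finding Second-Order Stationary Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Talwar (2025) showed that an $(\varepsilon,\delta)$-differentially private algorithm with $n$ samples can find an $\alpha$-second-order stationary point (SOSP) of a $d$-dimensional population loss, with $\alpha=\tilde O\big(n^{-1/3}+(\sqrt d/(n\varepsilon))^{1/2}\big)$. We give a short proof of this guarantee, using a simpler algorithm. Every step lowers the loss in proportion to its length, so the iterates follow a short path. Gradients can be tracked privately along a path at a sample cost linear in its length. Saddle points are detected by a linear Gaussian recursion, whose analysis is a geometric series. The only outside tools are the Gaussian mechanism and the matrix Hoeffding inequality for independent samples. The algorithm returns a single SOSP rather than a list containing one.

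## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a trained model can reveal about one training example. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(\mathcal D)\in E]\le e^{\varepsilon}\Pr[\mathcal A(\mathcal D')\in E]+\delta$$
for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one entry.

We consider private algorithms that receive $n$ independent samples $z_1,\dots,z_n$ from an unknown distribution $\mathcal P$ and optimize the population loss
$$F(x):=\mathbb E_{z\sim\mathcal P}f(x;z),\qquad x\in\mathbb R^d.$$
Without convexity, one settles for a stationary point. A small gradient does not exclude a saddle, so we also ask that the Hessian be nearly positive semidefinite.

### 1.1 Our Main Result

**Definition 1.1** (FOSP and SOSP; Nesterov and Polyak, 2006). Let $F$ have a $\rho$-Lipschitz Hessian. A point $x$ is an *$\alpha$-FOSP* if $\|\nabla F(x)\|\le\alpha$. It is an *$\alpha$-SOSP* if, in addition, $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.

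Arora et al. (2023) privately find an $\alpha$-FOSP with
$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1/2}\Big).\tag{1}$$
For SOSPs, Ganesh et al. (2023) stated a bound with exponent $3/7$ in place of $1/2$. Tao et al. (2025) found a gap in its saddle-point analysis and proved the exponent $2/5$. The main theorem of Liu and Talwar (2025) reaches (1): their private algorithm outputs a list of points, one of which is an $\alpha$-SOSP. Xu et al. (2026) report the same rate for minimax problems, using a perturbed descent phase that monitors the movement of the iterates.

We reprove the guarantee of Liu and Talwar with a different algorithm. Let $G$, $M$ and $\rho$ be the Lipschitz constants of the loss, its gradient and its Hessian, and let $B$ bound the initial suboptimality. Theorem 3.8 privately finds one $\tilde O(\alpha)$-SOSP, where
$$\alpha=\Big(\frac{BGM}{n}\Big)^{1/3}+\Big(\frac{BM\sqrt d}{n\varepsilon}\Big)^{1/2}+\Big(\frac{BM^2}{n\sqrt\rho}\Big)^{2/5}+\frac{G}{\sqrt n}+\frac{G\sqrt d}{n\varepsilon}.\tag{2}$$
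This gives (1). It also gives their explicit dependence on $B,G,M,\rho$ whenever $n$ is large enough for their algorithm to draw its first batch. Their theorem leaves that condition implicit, and Appendix C shows that no algorithm attains their explicit bound unconditionally.

### 1.2 Overview of Techniques

Liu and Talwar maintain running estimates of both the gradient and the Hessian. They control the errors with martingale inequalities, and they refresh the estimates according to a drift counter and an escape counter. Near a saddle they descend on a noisy quadratic model. A coupling argument in the style of Jin et al. (2017) shows that the iterate moves far, and a second argument turns that movement into a decrease of the loss.

Our proof needs no Hessian tracking, refreshes, martingale inequalities or coupling. It has three parts. In this overview $\gamma$ is the target accuracy, and we suppress $B,G,M,\rho$ and logarithms.

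**The path is short.** If the gradient is large, we move a distance $\gamma$ against it. Otherwise we move a distance $\sqrt\gamma$ along a direction of negative curvature. Either step lowers $F$ by $\gamma$ times its length. So the path has length at most $1/\gamma$ and contains at most $\gamma^{-3/2}$ curvature steps.

**Gradients have a fixed price per unit length.** A private estimate of $\nabla F(x)-\nabla F(x')$ with error $\gamma$ takes $\kappa\|x-x'\|$ samples, where $\kappa=\gamma^{-2}+\sqrt d/(\varepsilon\gamma)$. We estimate such differences over dyadic time intervals. Each gradient is a sum of logarithmically many estimates, so the triangle inequality bounds its error. Each step lies in logarithmically many intervals, so the total cost is $\kappa/\gamma=\gamma^{-3}+\sqrt d/(\varepsilon\gamma^2)$.

**The curvature test is exactly Gaussian.** Given a minibatch Hessian $H$, we iterate $y\leftarrow(I-H/M)y+\mathcal N(0,I)$ for $K\approx\gamma^{-1/2}$ rounds. We stop if $\|y\|$ exceeds about $\sqrt{dK}$, the distance a free random walk would travel. The stopping rule bounds the sensitivity, so the test is private. Since we never normalize, each eigen-coordinate of $y$ is a Gaussian with explicit variance. These variances show that negative curvature forces an exit, and that an exit direction has negative curvature. One test takes $K^2+K\sqrt d/\varepsilon$ samples, so all tests together take $\gamma^{-5/2}+\sqrt d/(\varepsilon\gamma^2)$.

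Setting the total cost equal to $n$ gives (1).

### 1.3 Other Related Work

Our gradient estimator is a version of the tree-based Private Spider of Arora et al. (2023), which also takes normalized steps. That method builds on SPIDER (Fang et al., 2018) and on the tree-structured variance reduction of Asi et al. (2021). Dyadic decompositions were used earlier for private counting (Dwork et al., 2010; Chan et al., 2011), and our indexing is that of Fenwick (1994). Batch sizes proportional to the displacement are the idea of Liu and Talwar. Applying their idea on the edges of a single tree is what lets us drop restarts and mix two step lengths.

Alternating gradient steps with curvature steps is standard. Fang et al. (2018) combine it with SPIDER. Gao and Wright (2023) use it for private empirical risk minimization, adding noise to the whole Hessian.

Running an unnormalized power iteration until it leaves a ball comes from Neon and Neon2 (Xu et al., 2018; Allen-Zhu and Li, 2018). Private power iteration goes back to Hardt and Roth (2013) and Hardt and Price (2014), and Ene and Nguyen (2026) give a gap-free analysis of the normalized iteration. Our test can also be seen as the escape subprocedure of Liu and Talwar with its gradient term removed and its radius changed. What we add is the direct analysis of this test and the accounting by path length.

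## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and a failure probability $\omega\in(0,1)$. For $1<\varepsilon=O(1)$, run the algorithm with $\varepsilon=1$. A single logarithmic factor serves throughout:
$$L:=\ln\frac{30dn^2}{\delta\omega}.$$
It satisfies $L\ge\max\{3,\ \ln(1/\delta),\ 2+\log_2n\}$ and $10dne^{-L}\le\omega/n$.

A standard normal variable $Z$ satisfies
$$\Pr[Z^2>2L]\le2e^{-L},\qquad\Pr[Z^2<e^{-2L}]\le e^{-L}.\tag{3}$$

### 2.1 Standard Tools

**Theorem 2.1** (Gaussian mechanism; Bun and Steinke, 2016). *Suppose $K$ adaptively chosen vector queries are answered with independent $\mathcal N(0,\sigma^2I)$ noise. Suppose that, for any fixed earlier answers, changing one sample changes the next query by at most $\Delta$ in norm. Then the sequence of answers is $(\mu+2\sqrt{\mu\ln(1/\delta)},\delta)$-DP, where $\mu=K\Delta^2/(2\sigma^2)$.*

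In particular, the answers are $(\varepsilon,\delta)$-DP if $\sigma\ge2\Delta\sqrt{KL}/\varepsilon$.

**Theorem 2.2** (Matrix Hoeffding; Tropp, 2012, Theorem 1.3). *If $Y_1,\dots,Y_m$ are independent, mean-zero, symmetric $D\times D$ matrices with $\|Y_i\|\le c$, then $\Pr[\|\sum_iY_i\|\ge u]\le2D\exp(-u^2/(8mc^2))$.*

A vector $w$ has the same norm as the symmetric matrix $\left(\begin{smallmatrix}0&w^\top\\w&0\end{smallmatrix}\right)$. So if $X_1,\dots,X_m$ are i.i.d. vectors in $\mathbb R^d$, or i.i.d. symmetric $d\times d$ matrices, of norm at most $R$, then
$$\Pr\Big[\Big\|\frac1m\sum_iX_i-\mathbb EX_1\Big\|>6R\sqrt{L/m}\Big]\le4de^{-L}.\tag{4}$$

## 3 SOSP

We work under the hypotheses of Liu and Talwar.

**Assumption 3.1.** For each $z$ in the data universe, $f(\cdot;z)$ is $G$-Lipschitz, its gradient is $M$-Lipschitz, and its Hessian is $\rho$-Lipschitz. A public point $x_0$ satisfies $F(x_0)-\inf F\le B$.

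By dominated convergence, $\nabla F=\mathbb E\nabla f$ and $\nabla^2F=\mathbb E\nabla^2f$, and $F$ inherits the three Lipschitz bounds. Given an accuracy $\gamma>0$, we use the two step lengths
$$r:=\gamma/M,\qquad s:=\sqrt{\gamma/\rho}.$$
Both kinds of step gain $\gamma$ per unit length.

**Lemma 3.2.** *Suppose $\|g-\nabla F(x)\|\le\gamma$.*

1. *If $\|g\|>3\gamma$, then $F(x-rg/\|g\|)\le F(x)-\gamma r$.*
2. *If $\|g\|\le3\gamma$ and a unit vector $v$ has $v^\top\nabla^2F(x)v\le-11\sqrt{\rho\gamma}$, then $F(x+sv)\le F(x)-\gamma s$.*

*Proof.* In the first case $\langle\nabla F(x),g/\|g\|\rangle\ge2\gamma$, so $F$ changes by at most $-2\gamma r+Mr^2/2\le-\gamma r$. In the second case $\|\nabla F(x)\|\le4\gamma$, so by Taylor's theorem $F$ changes by at most
$$4\gamma s-\tfrac{11}2\sqrt{\rho\gamma}\,s^2+\tfrac16\rho s^3=\big(4-\tfrac{11}2+\tfrac16\big)\gamma s\le-\gamma s.\qquad\blacksquare$$

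It remains to supply $v$ and $g$ privately. Samples are read in their given order, and each belongs to at most one batch.

### 3.1 Find Negative Curvature with a Gaussian Recursion

For an integer $K\ge1$, put
$$m:=\big\lceil576L\,(K^2+K\sqrt d/\varepsilon)\big\rceil,\qquad\Xi:=8\sqrt{dKL}.$$

> **Algorithm 1: $\mathrm{Curv}(x)$**
>
> 1. Read the next $m$ samples. Let $H$ be the average of $\nabla^2f(x;z)$ over them. Set $A=I-H/M$ and $y_{-1}=0$.
> 2. For $k=0,\dots,K$:
>    - Set $y_k=Ay_{k-1}+\xi_k$, with a fresh $\xi_k\sim\mathcal N(0,I)$.
>    - If $\|y_k\|>\Xi$, return $y_k/\|y_k\|$.
> 3. Return $\bot$.

**Lemma 3.3.** *Let $m\le n$. Algorithm 1 is $(\varepsilon,\delta)$-DP. On i.i.d. samples, both of the following hold with probability at least $1-\omega/n$.*

1. *If it returns a vector $v$, then $v^\top\nabla^2F(x)v\le-M/(4K)$.*
2. *If it returns $\bot$, then $\nabla^2F(x)\succeq-(3LM/K)\,I$.*

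The proof, in Appendix A, uses the fact that the coordinate of $y_k$ along an eigenvector of $A$ with eigenvalue $a$ has variance $1+a^2+\dots+a^{2k}$.

### 3.2 Main Algorithm

One oracle estimates both gradients and gradient differences. Its input is a function $\varphi$ from samples to $\mathbb R^d$, together with a bound $R\le2G$ on $\|\varphi\|$. Put
$$\kappa:=288L^3\Big(\frac G{\gamma^2}+\frac{\sqrt d}{\varepsilon\gamma}\Big),\qquad\sigma:=\frac{4\sqrt L}{\kappa\varepsilon}.$$

> **Algorithm 2: $\mathrm{Mean}(\varphi,R)$**
>
> Read the next $\lfloor\kappa R\rfloor+1$ samples. Return the average of $\varphi$ over them, plus $\mathcal N(0,\sigma^2I)$ noise.

**Lemma 3.4.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. On i.i.d. samples, its output is within $\gamma/L$ of $\mathbb E\varphi(z)$ with probability at least $1-\omega/n$.*

For $t\ge1$, let $p(t)$ be $t$ minus the largest power of two dividing $t$. Equivalently, $p$ erases the lowest $1$ in the binary expansion of $t$. The gradient at time $t$ is estimated from the gradient at time $p(t)$.

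> **Algorithm 3: Private descent with curvature steps**
>
> Set $K=\lfloor M/(44\sqrt{\rho\gamma})\rfloor$ and $J=\lfloor B/(\gamma s)\rfloor$. For $t=0,1,2,\dots$:
>
> 1. If $t=0$, set $g_0=\mathrm{Mean}(\nabla f(x_0;\cdot),G)$. Otherwise set
> $$g_t=g_{p(t)}+\mathrm{Mean}\big(\nabla f(x_t;\cdot)-\nabla f(x_{p(t)};\cdot),\ \min\{2G,\,M\|x_t-x_{p(t)}\|\}\big).$$
> 2. If $\|g_t\|>3\gamma$, take the *gradient step* $x_{t+1}=x_t-rg_t/\|g_t\|$ and go to the next $t$.
> 3. If $K=0$, or if $J$ curvature steps have been taken, return $x_t$.
> 4. Let $v=\mathrm{Curv}(x_t)$. If $v=\bot$, return $x_t$. Otherwise take the *curvature step* $x_{t+1}=x_t+sv$.
>
> If a call requests more samples than remain, *abort* and return $x_0$.

Every call reads at least one sample, so the algorithm stops after at most $n$ completed calls. We say a run is *good* if every completed call meets the accuracy guarantee of Lemma 3.3 or Lemma 3.4.

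**Lemma 3.5.** *Algorithm 3 is $(\varepsilon,\delta)$-DP. On i.i.d. samples, its run is good with probability at least $1-\omega$.*

The rest of the argument is deterministic.

**Lemma 3.6.** *In a good run, the steps have total length at most $B/\gamma$. If the run does not abort, its output is a $(264L)^2\gamma$-SOSP.*

**Lemma 3.7.** *A good run requests at most $1+290L^4N(\gamma)$ samples, counting any request that causes an abort, where*
$$N(\gamma):=\frac{BGM}{\gamma^3}+\frac{BM\sqrt d}{\varepsilon\gamma^2}+\frac{BM^2}{\sqrt\rho\,\gamma^{5/2}}+\frac{G^2}{\gamma^2}+\frac{G\sqrt d}{\varepsilon\gamma}.$$

Lemmas 3.4–3.7 are proved in Appendix B. Together they give the main theorem.

**Theorem 3.8.** *Under Assumption 3.1, let $\alpha$ be as in (2) and set $\gamma=1500L^4\alpha$. Algorithm 3 is $(\varepsilon,\delta)$-DP. If the samples are i.i.d. from $\mathcal P$, then with probability at least $1-\omega$ its output is an $O(L^6\alpha)$-SOSP of $F$.*

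*Proof.* By (2), each of the five terms of $N(\alpha)$ is at most $n$. Each term decays at least as fast as $1/\gamma$, so $N(\gamma)\le5n/(1500L^4)$. By Lemma 3.7, a good run requests fewer than $n+1$ samples, so it does not abort. Lemmas 3.5 and 3.6 finish the proof. $\blacksquare$

*Remark 3.9.* For constant $B,G,M,\rho$ and $\sqrt d\le n\varepsilon$, the first two terms of (2) dominate, which gives (1). If $\sqrt d>n\varepsilon$, then (1) is trivial, because every point is a $\max\{G,M^2/\rho\}$-SOSP. The algorithm evaluates at most two gradients or one Hessian per sample, and it performs $O(nd^2)$ further arithmetic operations.

## 4 Discussion

The proof explains why second-order stationarity does not worsen the private rate. A curvature step is about $K$ times as long as a gradient step, and it gains about $K$ times as much. Privacy costs $\tilde O(K\sqrt d/\varepsilon)$ samples for a curvature step and, on average, $\tilde O(\sqrt d/\varepsilon)$ for a gradient step. The cost per unit of progress is therefore the same.

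We used a Lipschitz Hessian only for $F$, so that hypothesis can be dropped for the individual losses. Our argument does not address whether (1) is optimal.

## A Proofs for Subsection 3.1

### A.1 Proof of Lemma 3.3

**Privacy.** The vector $y_0$ does not depend on the data. Round $k\ge1$ is run only if $\|y_{k-1}\|\le\Xi$. Changing one sample changes $A$ by at most $2/m$, and hence changes $Ay_{k-1}$ by at most $\Delta=2\Xi/m$. After a return, regard the remaining queries as zero. Theorem 2.1 applies with unit noise, because
$$2\Delta\sqrt{KL}/\varepsilon=32KL\sqrt d/(m\varepsilon)\le1.$$

**Accuracy.** Condition on $H$, and continue the recursion up to $k=K$ whether or not the algorithm has returned. Use an orthonormal eigenbasis of $A$. The eigenvalues $a_1,\dots,a_d$ lie in $[0,2]$, and the $i$-th coordinate of $y_k$ is
$$y_{k,i}\sim\mathcal N(0,V_{k,i}),\qquad V_{k,i}=\sum_{j=0}^ka_i^{2j}.$$
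By (3) and (4), we have
$$e^{-2L}V_{k,i}\le y_{k,i}^2\le2LV_{k,i}\ \text{ for all }k,i,\qquad\text{and}\qquad\|H-\nabla^2F(x)\|\le\frac M{4K},\tag{5}$$
except with probability at most $(3d(K+1)+4d)e^{-L}$. Since $K\le m\le n$, this is at most $10dne^{-L}\le\omega/n$. Assume (5) from now on.

*Part 1.* Let $q=1+1/K$. If $a_i\le q$ and $j\le K$, then $a_i^{2j}\le q^{2K}(a_i/q)^j\le e^2(a_i/q)^j$. Summing the geometric series gives
$$(q-a_i)V_{k,i}\le e^2q\Big(1-\frac{a_i}q\Big)\sum_{j=0}^k\Big(\frac{a_i}q\Big)^j\le2e^2<15.$$
Coordinates with $a_i>q$ contribute nonpositive terms to the next sum. So for every $k$,
$$y_k^\top\Big(\frac IK+\frac HM\Big)y_k=\sum_i(q-a_i)\,y_{k,i}^2\le30dL.$$
If $v=y_k/\|y_k\|$ is returned, then $\|y_k\|^2>64dKL$. Dividing by $\|y_k\|^2$ gives $1/K+v^\top Hv/M\le1/(2K)$, that is, $v^\top Hv\le-M/(2K)$. By (5), $v^\top\nabla^2F(x)v\le-M/(4K)$.

*Part 2.* If $\bot$ is returned, then for every $i$,
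$$e^{-L}a_i^K\le|y_{K,i}|\le\Xi\le e^L.$$
The last inequality holds because $e^L\ge30dK$ and $e^L\ge3L$. Thus $a_i^K\le e^{2L}$. Since $a-1\le\log_2a$ on $[1,2]$, every $i$ satisfies
$$a_i-1\le\frac{2L}{K\ln2}\le\frac{2.9L}K.$$
Hence $H=M(I-A)\succeq-(2.9LM/K)I$. By (5) and $L\ge3$, we get $\nabla^2F(x)\succeq-(3LM/K)I$. $\blacksquare$

## B Proofs for Subsection 3.2

### B.1 Proof of Lemma 3.4

The batch has more than $\kappa R$ samples, so the average has sensitivity at most $2/\kappa$. Theorem 2.1 with one query gives privacy.

By (4), and by (3) applied to each noise coordinate, the error is at most
$$6\sqrt{RL/\kappa}+\sigma\sqrt{2dL}\ \le\ 6\sqrt{2GL/\kappa}+\frac{6L\sqrt d}{\kappa\varepsilon}\ \le\ \frac\gamma{2L}+\frac\gamma{2L},$$
except with probability $6de^{-L}\le\omega/n$. $\blacksquare$

### B.2 Proof of Lemma 3.5

The arguments of each call, and the positions it reads, are determined by the outputs of earlier calls.

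Consider two datasets that differ only in position $i$. Until a call reads position $i$, the outputs have the same law under both. Given those outputs, the call that reads position $i$, if there is one, is $(\varepsilon,\delta)$-DP by Lemma 3.3 or 3.4. Everything afterwards is post-processing that uses only samples common to both datasets. This proves privacy.

For i.i.d. data, the unread samples are still i.i.d. given the earlier outputs. So each call fails with conditional probability at most $\omega/n$. A union bound over at most $n$ calls gives the second claim. $\blacksquare$

### B.3 Proof of Lemma 3.6

The chain $t,p(t),p(p(t)),\dots,0$ has at most $2+\log_2n\le L$ elements. The estimate $g_t$ is the sum of the outputs of $\mathrm{Mean}$ along this chain, and the quantities they estimate telescope to $\nabla F(x_t)$. Each output has error at most $\gamma/L$, so
$$\|g_t-\nabla F(x_t)\|\le\gamma.$$
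Every vector returned by $\mathrm{Curv}$ has curvature at most $-M/(4K)\le-11\sqrt{\rho\gamma}$. By Lemma 3.2, every step therefore lowers $F$ by at least $\gamma$ times its length. The total length is at most $B/\gamma$.

Suppose $x_t$ is returned without an abort. Then $\|g_t\|\le3\gamma$, so $\|\nabla F(x_t)\|\le4\gamma$. Let $\lambda$ be the least eigenvalue of $\nabla^2F(x_t)$. There are three ways to return.

- If $K=0$, then $\lambda\ge-M>-44\sqrt{\rho\gamma}$.
- If $J$ curvature steps have been taken, then $\lambda>-11\sqrt{\rho\gamma}$. Otherwise Lemma 3.2 would give one more step, for a total decrease of at least $(J+1)\gamma s>B$.
- If $\mathrm{Curv}$ returned $\bot$, then $K\ge1$, so $K\ge M/(88\sqrt{\rho\gamma})$ and $\lambda\ge-3LM/K\ge-264L\sqrt{\rho\gamma}$.

In each case $x_t$ is a $(264L)^2\gamma$-SOSP. $\blacksquare$

### B.4 Proof of Lemma 3.7

Let $T\le n$ be the last iteration begun. Curvature steps occur only when $K\ge1$, and then $s\ge r$. So every step has length at least $r$, and Lemma 3.6 gives $T\le BM/\gamma^2\le N(\gamma)$.

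The intervals $(p(t),t]$ with $1\le t\le T$ have at most $L$ different lengths, and those of equal length are disjoint. So each step lies in at most $L$ of them. By the triangle inequality and Lemma 3.6,
$$\sum_{t=1}^T\|x_t-x_{p(t)}\|\le L\sum_{t=1}^T\|x_t-x_{t-1}\|\le\frac{LB}\gamma.$$
The calls to $\mathrm{Mean}$ therefore request at most
$$T+1+\kappa G+\kappa MLB/\gamma\le1+(1+288L^4)N(\gamma)$$
samples.

There are at most $J\le B\sqrt\rho/\gamma^{3/2}$ calls to $\mathrm{Curv}$. Each requests $m\le577L(K^2+K\sqrt d/\varepsilon)$ samples, and $K\le M/(44\sqrt{\rho\gamma})$. Together they request at most
$$\frac{B\sqrt\rho}{\gamma^{3/2}}\cdot14L\Big(\frac{M^2}{\rho\gamma}+\frac{M\sqrt d}{\varepsilon\sqrt{\rho\gamma}}\Big)\le14L\,N(\gamma).$$
Adding the two counts and using $1+14L\le2L^4$ proves the lemma. $\blacksquare$

## C Other Results

This appendix compares (2) with the explicit bound of Liu and Talwar. It is not used in the proof of Theorem 3.8. Up to constants and logarithms, their bound is
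$$\begin{aligned}\alpha_{\rm LT}={}&\big((BGM)^{1/3}+\sqrt{BM}\big)\Big(\frac{\sqrt d}{n\varepsilon}\Big)^{1/2}+\underbrace{\frac{(BM)^{2/9}G^{5/9}}{n^{1/3}}}_{u_1}+\underbrace{\frac{(BM)^{4/9}G^{1/9}}{n^{1/3}}}_{u_2}+\underbrace{\frac{B^{1/3}M^{4/3}}{G^{1/6}\sqrt{\rho n}}}_{u_3}\\&+\sqrt{\frac{BM}n}+\frac{M\sqrt B}{\rho\sqrt n}+\frac{B^{2/3}G^{1/6}\sqrt\rho}{M^{1/3}\sqrt n}+\frac{B\rho\sqrt d}{Mn\varepsilon}.\end{aligned}$$
Their algorithm produces no iterate unless $n$ exceeds its first batch size. This requires
$$n\ge\frac{G^2}{\alpha_{\rm LT}^2}+\frac{G\sqrt d}{\varepsilon\,\alpha_{\rm LT}}.\tag{6}$$

**Proposition C.1.** *Under (6), the quantity in (2) satisfies $\alpha\le5\alpha_{\rm LT}$.*

*Proof.* The first term of (2) equals $u_1^{1/2}u_2^{1/2}$. The second appears in $\alpha_{\rm LT}$. The third equals $u_2^{3/5}u_3^{2/5}$. The last two are each at most $\alpha_{\rm LT}$ by (6). $\blacksquare$

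If (6) holds only up to constants or logarithms, so does the conclusion. Some condition of this kind is needed by every algorithm, even a non-private one that outputs a list.

**Proposition C.2.** *For large $n$ and $\varepsilon=1$, there is a family of instances satisfying Assumption 3.1 with $\alpha_{\rm LT}=\tilde O(n^{-1/18})$ and the following property. For every algorithm that outputs at most $n$ points, there is an instance on which the output contains a $\frac14$-FOSP with probability at most $\sqrt{2/n}$.*

*Proof.* Let $d=\lceil2\log_2n\rceil$, $h(x)=\sqrt{1+\|x\|^2}$, $f(x;z)=h(x)-\langle z,x\rangle$ and $x_0=0$. For $\|\theta\|\le1/2$, let $\mathcal P_\theta$ give the point $\pm\sqrt{nd}\,e_i$ probability $(1\pm\theta_i\sqrt{d/n})/(2d)$. Its mean is $\theta$. Assumption 3.1 holds with $B=M=1$, $\rho$ an absolute constant, and $G=1+\sqrt{nd}$. These values give $\alpha_{\rm LT}=\tilde O(n^{-1/18})$.

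Let $E_\theta$ be the event that some output point $x$ has $\|\nabla h(x)-\theta\|\le1/4$. Draw $\theta$ uniformly from the ball of radius $1/2$. When the samples come from $\mathcal P_0$, the output is independent of $\theta$, so comparing volumes gives
$$\mathbb E_\theta\Pr\nolimits_0[E_\theta]\le n2^{-d}\le1/n.$$
The likelihood ratio of $\mathcal P_\theta^n$ to $\mathcal P_0^n$ has second moment $(1+\|\theta\|^2/n)^n\le2$ under $\mathcal P_0^n$. By Cauchy–Schwarz, $\mathbb E_\theta\Pr_\theta[E_\theta]\le\sqrt{2/n}$, so some $\theta$ satisfies the claimed bound. $\blacksquare$
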